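\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\tr}{\mathsf{tr}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\avg}{\mathsf{avg}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\DY}{D_{\mathrm{Y}}}
\newcommand{\DZ}{D_{\mathrm{Z}}}

\title{Covert Communication Against an Adaptive Quantum Eavesdropper That Probes and Jams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper studies covert communication against an active quantum eavesdropper. The channel is memoryless and finite-dimensional. The transmitter chooses classical symbols, while the eavesdropper controls a second, quantum input. Through this input it can probe the transmitter and jam the receiver, adaptively and with entanglement across channel uses. Covertness is measured in relative entropy. We assume two support conditions, and that the ``off'' symbol does not act on the probe as a mixture of the other symbols. We then determine the whole tradeoff between throughput and secret key, on the scale $\sqrt n$, for encoders without private randomness. The answer is single-letter, although entanglement across channel uses can raise the eavesdropper's detection constant by an unbounded factor. The proof rests on a formula for the quadratic term of the regularized relative entropy between two nearby quantum channels, valid whenever this relative entropy is finite.
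\end{abstract}

\section{Introduction}\label{sec:intro}

In covert communication, the transmitter must deliver a message while hiding from an eavesdropper that anything is being sent. On most channels, $n$ uses then carry an amount of information proportional to $\sqrt n$.

Bash et al.~\cite{bash13} establish this square-root law for Gaussian channels. Wang et al.~\cite{wwz16} find its constant for discrete memoryless channels, and Bloch~\cite{bloch16} also finds the required length of secret key. For classical-quantum channels, Sheikholeslami et al.~\cite{sheik16} prove achievability, Wang~\cite{wang16} determines the optimal throughput, and Bullock et al.~\cite{bullock} treat throughput and key together. The constant in~\cite{wang16} involves the second derivative $\eta$ of the quantum relative entropy, that is, the Kubo--Mori metric.

In these works the eavesdropper only listens. A real adversary can also send light into the transmitter's modulator and examine what comes back, as in Trojan-horse attacks~\cite{gisin06}, and it can disturb the receiver. Zhang et al.~\cite{zbj21} study covert communication under classical jamming, and Boche et al.~\cite{bdnw18} study quantum jamming without covertness. In covert sensing~\cite{tb20} the probe belongs to the legitimate party.

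The current paper gives the eavesdropper a quantum input to the channel, together with unlimited quantum memory. This brings in superadditivity, which~\cite{wang16} identifies as the obstacle to treating entangled inputs. Here it arises on the eavesdropper's side. The ability to detect is governed by the regularized relative entropy of two channels, and the regularization cannot in general be dropped~\cite{ffrs20}. Recent works prove the strong converse for this quantity and show how to compute it~\cite{gjl26,ss26,wy26,xf26}. For covert communication one needs its exact quadratic term as the two channels approach each other.

Our main result, Theorem~\ref{thm:main}, is a single-letter description of all achievable pairs of throughput and key length. It holds for finite-dimensional channels under the conditions (A1)--(A3) below, and for encoders whose only randomness is the key. Theorem~\ref{thm:local} supplies the quadratic term just mentioned. It is obtained from a variational formula for $\eta$ by adding one linear constraint. The results separate two abilities of the eavesdropper. Entanglement across channel uses can greatly help it to detect a transmission. It gives no first-order help in jamming a good code, or in telling that code from independent random symbols.

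There are two new technical ingredients. The first is Theorem~\ref{thm:local}. Its closest predecessor is the asymptotic formula for the symmetric-logarithmic-derivative Fisher information of a channel, due to Fujiwara and Imai~\cite{fi08} and Zhou and Jiang~\cite{zj21}. Our linear constraint is the counterpart of their condition on Kraus representations. See~\cite{kw21} for the right logarithmic derivative, which is additive. A Fisher-information bound would not suffice here, because the eavesdropper's two final states stay a constant distance apart. We bound their relative entropy by complex interpolation, which was brought to sandwiched R\'enyi divergences in~\cite{beigi13} and is applied to channels in~\cite{xf26}. The second ingredient is a covering argument that produces one codebook that works against all adaptive strategies, including those designed for that codebook.

Section~\ref{sec:results} describes the model and states the theorems. Section~\ref{sec:proof} proves them from three lemmas, whose proofs are in the Appendix. Section~\ref{sec:conclusion} lists what remains open.

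\section{Channel Model and Results}\label{sec:results}

All Hilbert spaces are finite-dimensional, logarithms are natural, and $D(\cdot\|\cdot)$ is the quantum relative entropy. The transmitter's alphabet is $\mathcal X=\{0,\ldots,k-1\}$, $k\ge2$, where $0$ means ``off.'' The symbol $x$ selects a quantum channel $\mathcal N_x$ from a probe space $\mathbb A$ to $\mathbb Y\otimes\mathbb Z$. The eavesdropper supplies $\mathbb A$ and obtains $\mathbb Z$, and the intended receiver obtains $\mathbb Y$. We write $\B_x$ and $\W_x$ for the marginal channels to $\mathbb Y$ and to $\mathbb Z$. The model of~\cite{wang16} is the case $\dim\mathbb A=1$.

A \emph{strategy} for $n$ uses consists of a joint state of the first probe and a memory, and of channels that map the memory and the $i$th output $\mathbb Z$ to a new memory and the next probe. There is no bound on the size of the memory. The final state is that of the last memory and the last output.

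A code has $M$ messages and $K$ keys, which are uniform and independent. It assigns a codeword in $\mathcal X^n$ to each message-key pair, and a decoding measurement on $\mathbb Y^{\otimes n}$ to each key. The eavesdropper knows the code, but neither the message nor the key. The error probability is averaged over messages and keys and then maximized over strategies. Fix $\delta>0$. The code is covert if
\begin{equation}\label{eq:covert}
D(\rho^n\|\rho_0^n)\le\delta\quad\text{for every strategy},
\end{equation}
where $\rho^n$ and $\rho_0^n$ are the final states when the code is used and when only zeros are sent. A pair $(r,r')$ of nonnegative numbers is \emph{achievable} if there are covert codes with vanishing error probability and
\[
\liminf_{n\to\infty}\frac{\log M}{\sqrt{n\delta}}\ge r,\qquad
\limsup_{n\to\infty}\frac{\log K}{\sqrt{n\delta}}\le r'.
\]
Let $L$ be the supremum of $r$ over achievable pairs.

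Let $J_x$ be the Choi state of $\W_x$. We assume:
\begin{itemize}
\item[(A1)] $\supp(J_x)\subseteq\supp(J_0)$ for all $x$;
\item[(A2)] $\supp(\B_x(\omega))\subseteq\supp(\B_0(\omega))$ for all $x$ and all states $\omega$;
\item[(A3)] $\W_0$ is not a mixture of $\W_1,\ldots,\W_{k-1}$.
\end{itemize}
A symbol that violates (A1) can never be used, since maximally entangled probes would make the relative entropy in \eqref{eq:covert} infinite. Conditions (A2) and (A3) exclude the counterparts of the super-square-root and positive-rate cases of~\cite{wang16}.

\subsection{The Detection Constant}

Let $\{V_j\}$ be linearly independent Kraus operators of $\W_0$, and let $V=\sum_jV_j\otimes|j\rangle$, an isometry from $\mathbb A$ to $\mathbb Z\otimes\mathbb E$. For $X$ on $\mathbb E$ and $\omega$ on $\mathbb A$ define
\[
\Gamma(X)\triangleq V^\dagger(I\otimes X)V,\qquad
\tau(\omega)\triangleq\tr_{\mathbb Z}[V\omega V^\dagger].
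\]
Then $\tr[\tau(\omega)X]=\tr[\omega\Gamma(X)]$, and $\tau(\omega)>0$ whenever $\omega>0$. A channel whose Choi state is supported in $\supp(J_0)$ has its Kraus operators in the span of $\{V_j\}$. It therefore has the form
\begin{equation}\label{eq:T}
\omega\mapsto\tr_{\mathbb E}[(I\otimes T)V\omega V^\dagger]
\end{equation}
for a unique $T\ge0$, and $\Gamma(T)=I$. Let $T_x$ represent $\W_x$, so that $T_0=I$.

Let $\K\triangleq\{X\colon\Gamma(X)=0\}$, which is closed under adjoints. For $0<u<1$ write
\[
c_u(\tau;X,Y)\triangleq\frac{\tr[\tau X^\dagger X]}{u}+\frac{\tr[\tau YY^\dagger]}{1-u}.
\]
For Hermitian $H\in\K$ define
\begin{equation}\label{eq:eta}
\eta_\infty(H)\triangleq\sup_{\omega>0}\int_0^1\min_{X\in\K}c_u(\tau(\omega);X,H-X)\dd u,
\end{equation}
where $\omega$ ranges over states on $\mathbb A$. The integral is concave in $\omega$.

The minimum is explicit. Take a Hermitian basis $\{X_j\}$ of $\K$, and write $H=\sum_jh_jX_j$ and $\Omega_{jl}=\tr[\tau(\omega)X_jX_l]$. Then the minimum equals
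\begin{equation}\label{eq:matrix}
h^{\mathsf T}\bigl(u\,\Omega^{-1}+(1-u)\,\overline{\Omega}^{\,-1}\bigr)^{-1}h.
\end{equation}
This is positive for $H\ne0$, and the choice $X=uH$ shows that it is at most $\tr[\tau(\omega)H^2]$. Hence $\sqrt{\eta_\infty}$ is a norm.

To compare with~\cite{wang16}, drop the constraint $X\in\K$. For a state $\tau>0$ with eigenvalues $\tau_j$, minimizing entry by entry in its eigenbasis gives
\begin{align}
\gamma_\tau(H)&\triangleq\int_0^1\min_Xc_u(\tau;X,H-X)\dd u\nonumber\\
&=\sum_{j,l}|H_{jl}|^2\,\tau_j\tau_l\,\frac{\log\tau_j-\log\tau_l}{\tau_j-\tau_l},\label{eq:gamma}
\end{align}
where the quotient is $1/\tau_j$ if $\tau_j=\tau_l$. This is the Kubo--Mori metric of \cite[Lemma~1]{wang16}: if $T=I+tH+o(t)$ and $\tr[\tau T]=1$, then
\begin{equation}\label{eq:hessian}
D(\tau^{1/2}T\tau^{1/2}\|\tau)=\tfrac12t^2\gamma_\tau(H)+o(t^2).
\end{equation}

For a channel $\W$, let $D^\infty(\W\|\W_0)$ be the supremum, over $n$ and over strategies, of $1/n$ times the relative entropy between the final states produced by $n$ uses of $\W$ and of $\W_0$. By~\cite{ffrs20} this is the regularized channel relative entropy.

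\subsection{Main Results}

For $Q=(Q(1),\ldots,Q(k-1))$ with nonnegative entries, let
\begin{align*}
H_Q&\triangleq\sum_{x\ne0}Q(x)(T_x-I),\\
\DY(Q)&\triangleq\min_\omega\sum_{x\ne0}Q(x)D(\B_x(\omega)\|\B_0(\omega)),\\
\DZ(Q)&\triangleq\sup_\varphi\sum_{x\ne0}Q(x)D(\W_x(\varphi)\|\W_0(\varphi)).
\end{align*}
Here $\omega$ is a state on $\mathbb A$, and $\varphi$ is a pure state on $\mathbb A\otimes\mathbb A$ whose first factor enters the channel. By (A3), $H_Q\ne0$ for $Q\ne0$.

\begin{theorem}\label{thm:main}
Under (A1)--(A3), a nonnegative pair $(r,r')$ is achievable if, and only if, some $Q$ satisfies
\begin{equation}\label{eq:region}
\eta_\infty(H_Q)\le2,\quad r\le\DY(Q),\quad r'\ge\DZ(Q)-\DY(Q).
\end{equation}
In particular, with $\tilde P$ ranging over distributions on $\mathcal X\setminus\{0\}$,
\begin{equation}\label{eq:L}
L=\max_{\tilde P}\frac{\DY(\tilde P)}{\sqrt{\frac12\eta_\infty(H_{\tilde P})}}.
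\end{equation}
\end{theorem}

\begin{theorem}\label{thm:local}
Let $\W_0$ be any finite-dimensional channel. Let $\W^{(t)}$, $t>0$, be channels of the form \eqref{eq:T} with $T(t)=I+tH+o(t)$. Then
\[
\lim_{t\downarrow0}\frac{D^\infty(\W^{(t)}\|\W_0)}{t^2}=\frac12\eta_\infty(H).
\]
\end{theorem}

A channel not of the form \eqref{eq:T} has infinite relative entropy with respect to $\W_0$. So Theorem~\ref{thm:local} covers every differentiable curve of channels leaving $\W_0$ along which $D^\infty$ is finite.

If $\dim\mathbb A=1$, then $\K=\{X\colon\tr[\tau X]=0\}$. The minimizer in \eqref{eq:gamma} has diagonal entries $uH_{jj}$, so it already lies in $\K$. Thus \eqref{eq:L} reduces to the formula of \cite[Theorem~1]{wang16}.

\subsection{An Example}

Let $k=2$, and let the receiver obtain $\sigma(x)$ whatever the probe, with $D(\sigma(1)\|\sigma(0))$ positive and finite. Let the probe be a qubit, and let $R_\pm=\sqrt{1-p}\,I\pm i\sqrt p\,Z$, where $Z$ is the Pauli matrix and $0<p<1/2$. The channel $\W_0$ applies $R_+$ or $R_-$ with equal probabilities, and $\W_1$ always applies $R_+$.

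With Kraus operators $R_\pm/\sqrt2$ we have $H\triangleq T_1-I=\mathrm{diag}(1,-1)$, and
\[
\K=\{X\colon X_{+-}=X_{-+},\ \tr X+2(1-2p)X_{+-}=0\}.
\]
This space has a real symmetric basis. At $\omega=I/2$ the matrices $\tau(\omega)$ and $\Omega$ are real, so \eqref{eq:matrix} equals its upper bound $\tr[\tau H^2]=1$. Hence, for every $p$,
\[
\eta_\infty(H)=1,\qquad L=\sqrt2\,D(\sigma(1)\|\sigma(0)).
\]

An eavesdropper that repeats a single-use probe obtains $\gamma_{\tau(\omega)}(H)$ in place of $\eta_\infty(H)$. This is a concave and even function of $\tr[\omega Z]$. Its largest value is therefore attained at $\omega=I/2$, and equals
\[
\frac{2p(1-p)}{1-2p}\log\frac{1-p}{p},
\]
which tends to zero with $p$. The passive theory, applied to the best single-use probe, thus overstates the throughput by an unbounded factor.

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:local}}\label{sec:proof}

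After some preparation, which also yields Theorem~\ref{thm:local}, we prove the converse part and then the achievability part of Theorem~\ref{thm:main}.

\subsection{Preliminaries}

Letting the eavesdropper keep whatever it discards does not affect the receiver and cannot decrease relative entropy. So we only consider strategies with a pure initial state and isometric steps. Let $\Psi$ be the final vector when $V$ is applied at every use, and let $\tau$ be its marginal on $\mathbb E^{\otimes n}$. For operators on $\mathbb E^{\otimes n}$ put
\[
\rho[T]\triangleq\tr_{\mathbb E^{\otimes n}}[T\Psi\Psi^\dagger],\qquad
\|A\|_\tau\triangleq\|A\Psi\|=\sqrt{\tr[\tau A^\dagger A]}.
\]
Operators on the first $j$ factors are extended by the identity, and $\|A\|$ is the operator norm.

Let $S_x=T_x^{1/2}$. The isometry $S_xV$ dilates $\W_x$. Hence there is an isometry $U_x$, from $\mathbb E$ to $\mathbb Y$ and an auxiliary space, such that $U_xS_xV$ dilates $\mathcal N_x$. Write $T(x^n)$, $S(x^n)$, $U(x^n)$ for the tensor products. The strategy never acts on $\mathbb E$. So when $x^n$ is sent, the final vector is $U(x^n)S(x^n)\Psi$, and the eavesdropper holds $\rho[T(x^n)]$.

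Applying $A$ to the $i$th copy of $\mathbb E$ amounts to replacing $V$ by $AV$ at the $i$th use. This gives two facts. First, for $R\ge0$,
\begin{equation}\label{eq:product}
\tr[\tau R^{\otimes j}]\le\|\Gamma(R)\|^j.
\end{equation}
Second, if $A$ acts on the first $j$ factors and $l>j$, then
\begin{equation}\label{eq:causal}
\|A\otimes S_{x_{j+1}}\otimes\cdots\otimes S_{x_l}\|_\tau=\|A\|_\tau.
\end{equation}

For $0<\theta<1$ and $T=S^\dagger S$ define, using Schatten norms,
\[
\|S\|_{\theta,\tau}\triangleq\bigl\|S\tau^{\frac{1-\theta}2}\bigr\|_{\frac2{1-\theta}},\qquad
D_\theta(T)\triangleq\frac2\theta\log\|S\|_{\theta,\tau}.
\]
The norm depends only on $T$ and is increasing in $T$. By the Schmidt decomposition, $\rho[T]$ equals $\tau^{1/2}T\tau^{1/2}$ up to a fixed transposition and isometry. Thus, if $\tr[\tau T]=1$, then $D_\theta(T)$ is the sandwiched R\'enyi divergence of order $1/(1-\theta)$ between $\rho[T]$ and $\rho[I]$. It decreases to $D(\rho[T]\|\rho[I])$ as $\theta\downarrow0$~\cite{mds13,beigi13}.

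Let $F$ be bounded and analytic on the strip $0\le\operatorname{Re}z\le1$. The three-lines theorem for Schatten norms~\cite{beigi13}, applied to $F(z)\tau^{(1-z)/2}$, states that
\begin{equation}\label{eq:lines}
\|F(\theta)\|_{\theta,\tau}\le\sup_y\|F(iy)\|_\tau^{1-\theta}\;\sup_y\|F(1+iy)\|^\theta.
\end{equation}

We use Fan's minimax theorem~\cite{fan53}: a maximum over a compact convex set and an infimum over a convex set can be exchanged, if the function is affine and continuous in the first variable and convex in the second.

We also use the matrix Chernoff bounds~\cite{aw02}, \cite[Theorem~1.1]{tropp12}. Let $\bar A$ be the average of $N$ independent copies of a random $d\times d$ matrix $A$ with $0\le A\le bI$. For $0<\kappa<1$,
\begin{equation}\label{eq:chernoff}
-\kappa(\E A+I)\le\bar A-\E A\le\kappa(\E A+I)
\end{equation}
fails with probability at most $2d\,e^{-N\kappa^2/(3b+3)}$. This is the usual bound applied to $(\E A+I)^{-1/2}(A+I)(\E A+I)^{-1/2}$. If $\E A\le I$, then also, for $a>0$,
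\begin{equation}\label{eq:tail}
\Pr\bigl[\|\bar A\|>e^2+ab/N\bigr]\le d\,e^{-a}.
\end{equation}

Below, $H^{(m)}$ is the sum of the $m$ copies of $H$ acting on the individual factors of $\mathbb E^{\otimes m}$. For small $t$, $P_t$ is the distribution on $\mathcal X$ with $P_t(x)=tQ(x)$ for $x\ne0$.

\begin{lemma}\label{lem:probe}
For every Hermitian $H\in\K$ and $\epsilon>0$, there are $m$ and a joint state of $m$ probes and a memory whose induced state $\tau_m$ on $\mathbb E^{\otimes m}$ is positive definite and satisfies
\[
\gamma_{\tau_m}(H^{(m)})\ge m(\eta_\infty(H)-\epsilon).
\]
\end{lemma}

\begin{lemma}\label{lem:upper}
Let $T(t)$ be as in Theorem~\ref{thm:local}, and let $\epsilon>0$. There is a $\theta$ such that, for all sufficiently small $t$, simultaneously for all $n$ and all strategies,
\[
D_\theta(T(t)^{\otimes n})\le nt^2\bigl(\tfrac12\eta_\infty(H)+\epsilon\bigr).
\]
\end{lemma}

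\begin{lemma}\label{lem:split}
Fix $Q$ and $\epsilon>0$. Let $t=\sqrt{\delta/n}$ and $\Lambda=e^{nt(\DZ(Q)+\epsilon)}$. There are $C,c>0$ such that, for large $n$, all $j\le n$, and all $x^j$, we can write
\[
S(x^j)=G(x^j)+B(x^j),\qquad\|G(x^j)\|^2\le C\Lambda,
\]
where $G$ and $B$ do not depend on the strategy, and where every strategy satisfies
\[
\E\|B(X^j)\|_\tau^2\le Ce^{-c\sqrt n}\quad\text{for }X^j\sim P_t^{\otimes j}.
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:local}]
Lemma~\ref{lem:upper} gives the upper bound. For the lower bound, use the probe of Lemma~\ref{lem:probe} and apply \eqref{eq:hessian} to $T(t)^{\otimes m}=I+tH^{(m)}+o(t)$.
\end{IEEEproof}

In the rest of this section $t=\sqrt{\delta/n}$, so that $nt=\sqrt{n\delta}$.

\subsection{Converse}

Take a sequence of codes that achieves $(r,r')$. Let $X^n$ be the transmitted codeword and $w$ its number of nonzero symbols. For $x\ne0$, let $ntQ_n(x)$ be the expected number of occurrences of $x$.

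We first bound $w$. By (A3) there is an observable $O$ with $\tr[OJ_0]=0$ and $\tr[OJ_x]\ge1$ for $x\ne0$. Let the eavesdropper use a maximally entangled probe at each use, measure $O$, and add up the outcomes to get $\Xi$. When only zeros are sent, the outcomes are independent, bounded, and centered. Hoeffding's inequality then gives $\E_0e^{c\Xi^2/n}\le2$ for some $c>0$ not depending on $n$. By \eqref{eq:covert}, data processing, and the Donsker--Varadhan inequality, $c\,\E[\Xi^2]/n\le\delta+\log2$ when the code is used. Since $\E[\Xi|X^n]\ge w$, we obtain
\begin{equation}\label{eq:weight}
\E[w^2]=O(n).
\end{equation}
In particular $\{Q_n\}$ is bounded. We pass to a subsequence along which $Q_n\to Q$, and verify \eqref{eq:region} for this $Q$.

Take the $m$-use probe that Lemma~\ref{lem:probe} provides for $H_Q$. For any ordering of the $n$ positions, the eavesdropper can group them into $\lfloor n/m\rfloor$ blocks and use an independent copy of this probe on each block. Relative entropy with respect to a product state is superadditive. Averaging over orderings and using convexity, we get
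\begin{equation}\label{eq:blocks}
\delta\ge\lfloor n/m\rfloor\,D(\tau_m^{1/2}\bar T\tau_m^{1/2}\|\tau_m),
\end{equation}
where $\bar T=\E[T_{X_{i_1}}\otimes\cdots\otimes T_{X_{i_m}}]$ and $i_1,\ldots,i_m$ are distinct uniformly random positions. By \eqref{eq:weight}, two such positions are both nonzero with probability $O(1/n)$. Writing $T_x=I+(T_x-I)$ and expanding, we find
\[
\bar T=I+tH_{Q_n}^{(m)}+O(1/n)=I+tH_Q^{(m)}+o(t).
\]
Now \eqref{eq:hessian} and \eqref{eq:blocks} give $\gamma_{\tau_m}(H_Q^{(m)})\le2m$. Since $\epsilon$ in Lemma~\ref{lem:probe} is arbitrary, $\eta_\infty(H_Q)\le2$.

Next, let the eavesdropper feed in, at every use, the state $\omega$ that attains $\DY(Q)$. Holevo information is at most the average relative entropy with respect to any fixed state, here $\B_0(\omega)^{\otimes n}$. Fano's inequality, conditioned on the key, thus gives
\[
(1-o(1))\log M-\log2\le nt\sum_{x\ne0}Q_n(x)D(\B_x(\omega)\|\B_0(\omega)).
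\]
All terms are finite by (A2), so
\begin{equation}\label{eq:M}
\log M\le nt(\DY(Q)+o(1)).
\end{equation}

Finally, let the eavesdropper repeat a probe $\varphi$, and put $\rho(x)=\W_x(\varphi)$. Its Holevo information about $X^n$ is at most $\log MK$, and equals
\[
nt\sum_{x\ne0}Q_n(x)D(\rho(x)\|\rho(0))-D(\rho^n\|\rho(0)^{\otimes n}).
\]
The last term is at most $\delta$. Subtracting \eqref{eq:M} and taking the supremum over $\varphi$ yields $r'\ge\DZ(Q)-\DY(Q)$. This proves the converse.

\subsection{Achievability}

The achievable set is closed, and pairs with $r=0$ are achieved by staying off. So it suffices to treat $Q$ with $\eta_\infty(H_Q)<2$ and $\DY(Q)>0$. We drop the argument $Q$ from $\DY$ and $\DZ$. Fix $\epsilon>0$ with $3\epsilon<\DY$ and $\frac12\eta_\infty(H_Q)+\epsilon<1$, and set
\[
M=\bigl\lceil e^{nt(\DY-3\epsilon)}\bigr\rceil,\qquad
K=\bigl\lceil e^{nt([\DZ-\DY]^++5\epsilon)}\bigr\rceil.
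\]

\subsubsection{A test that withstands jamming}
This step combines pinching~\cite{hp91} with the minimax and martingale method of~\cite{bhlp20}. The Holevo information of the ensemble $\{P_a(x),\B_x(\omega)\}$ is at least
\[
a\sum_{x\ne0}Q(x)D\Bigl(\B_x(\omega)\Big\|\sum_{x'}P_a(x')\B_{x'}(\omega)\Bigr).
\]
By lower semicontinuity and compactness, we can fix $a>0$ so small that this is at least $a(\DY-\epsilon/2)$ for all $\omega$.

Let $\mathcal P$ be the set of classical-quantum states of $(X^\nu,Y^\nu)$ in which $X^\nu\sim P_a^{\otimes\nu}$ and each pair $(X_i,Y_i)$ is described by such an ensemble, for some $\omega$. This set is compact and convex. Since the $X_i$ are independent, every member satisfies
\begin{equation}\label{eq:info}
I(X^\nu;Y^\nu)\ge\sum_iI(X_i;Y_i)\ge\nu a(\DY-\epsilon/2).
\end{equation}
We claim that, for some $\nu$, there are observables $O(x^\nu)$ on $\mathbb Y^{\otimes\nu}$ such that
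\begin{equation}\label{eq:O}
\E\,e^{O(X^\nu)}\le I,\qquad
\E\,\tr[\sigma_{X^\nu}O(X^\nu)]\ge\nu a(\DY-\epsilon)
\end{equation}
for every member of $\mathcal P$, whose conditional states we denote by $\sigma_{x^\nu}$.

The first condition defines a convex set of positive definite operators $R(x^\nu)=e^{O(x^\nu)}$, and the second expression is concave in them. By the minimax theorem we may therefore let $R$ depend on the member of $\mathcal P$.

Let $\bar\sigma=\E\,\sigma_{X^\nu}$. Raise each of its eigenvalues to at least $(\dim\mathbb Y)^{-\nu}$ and round up to a power of two. The result $\sigma'$ satisfies $\sigma'\ge\bar\sigma$ and $\tr\,\sigma'\le4$, and has $v=O(\nu)$ distinct eigenvalues. Let $\hat\sigma_{x^\nu}$ be the pinching of $\sigma_{x^\nu}$ with respect to $\sigma'$, and put $R(x^\nu)=\frac12(I+\sigma'^{-1}\hat\sigma_{x^\nu})$. Then $\E R\le I$. Pinching raises entropy by at most $\log v$, so
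\[
\E\,\tr[\sigma_{X^\nu}\log R(X^\nu)]\ge I(X^\nu;Y^\nu)-\log(8v).
\]
With \eqref{eq:info}, this proves the claim for large $\nu$.

\subsubsection{The random code}
Generate $MK$ codewords independently as follows. Mark each position independently with probability $t/a$. Fill the marked positions independently according to $P_a$, and the others with $0$. The symbols are then distributed as $P_t^{\otimes n}$. The marks are kept as part of the codebook.

For a given codeword, divide the marked positions into consecutive groups of $\nu$, ignoring a remainder. Let $\Pi$ be the projector of the test that measures $O(x^\nu)$ on every group and accepts if the outcomes add up to at least $nt(\DY-2\epsilon)$. By the first part of \eqref{eq:O},
\[
\E\,\Pi\le e^{-nt(\DY-2\epsilon)}I.
\]

Suppose this codeword is sent against a fixed strategy. Condition on the marks, and on the symbols and outcomes of earlier groups. The state of the next group then lies in $\mathcal P$, because each symbol is independent of the probe that it meets. By \eqref{eq:O}, the bounded outcome of each group has conditional mean at least $\nu a(\DY-\epsilon)$. The number of groups is $(1+o(1))nt/(\nu a)$ in probability. By Azuma's inequality, the test accepts with probability tending to one, uniformly in the strategy.

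For each key, we decode with the square-root measurement $\{\hat\Pi_m\}$ built from its $M$ tests. By~\cite{hn03},
\[
I-\hat\Pi_m\le2(I-\Pi_m)+4\sum_{m'\ne m}\Pi_{m'}.
\]
So for each fixed strategy, the error probability averaged over codebooks is at most some $\epsilon_n\to0$ that does not depend on the strategy. We must now handle strategies chosen after the codebook.

\subsubsection{Covering}
Call a quantity \emph{negligible} if it is $O(e^{-c\sqrt n})$ for some $c>0$, uniformly over strategies. Write $\avg$ for the average over the codebook. Let $G_j=G(x^j)$ and $B_j=B(x^j)$ be as in Lemma~\ref{lem:split}, with $G_0=1$ and $B_0=0$.

The operators $B_n$ may be too large in norm for \eqref{eq:chernoff}. We use instead the increments
\[
\Delta_j\triangleq G_{j-1}\otimes S_{x_j}-G_j=B_j-B_{j-1}\otimes S_{x_j}.
\]
The first expression gives $\|\Delta_j\|^2=O(\Lambda)$. The second, with \eqref{eq:causal}, shows that $\E\|\Delta_j\|_\tau^2$ is negligible. It also shows that
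\begin{equation}\label{eq:telescope}
\|B_n\|_\tau\le\sum_{j=1}^n\|\Delta_j\|_\tau.
\end{equation}

Put $\kappa=e^{-\epsilon nt/4}$. Then $MK\kappa^2/\Lambda\ge e^{\epsilon nt/2}$, while the dimension of $\mathbb E^{\otimes n}$ is $e^{O(n)}$. So, with probability tending to one, \eqref{eq:chernoff} holds for the codebook averages of $G_n^\dagger G_n$ and of all $\Delta_j^\dagger\Delta_j$. These operator inequalities do not involve the strategy. Taking the trace against $\tau$ and using \eqref{eq:telescope}, we conclude that $\avg\|B_n\|_\tau^2$ is negligible.

For every codeword, comparing the vectors $S(x^n)\Psi$ and $G_n\Psi$ gives
\[
\bigl\|\rho[T(x^n)]-\rho[G_n^\dagger G_n]\bigr\|_1\le\|B_n\|_\tau(2+\|B_n\|_\tau).
\]
By \eqref{eq:chernoff},
\[
\bigl\|\rho[\avg\,G_n^\dagger G_n-\E\,G_n^\dagger G_n]\bigr\|_1\le\kappa(\E\|G_n\|_\tau^2+1)=O(\kappa).
\]
Let $\hat T=\avg\,T(x^n)$ and $\tilde T=\E\,T(X^n)=(I+tH_Q)^{\otimes n}$. The last two displays show that $\|\rho[\hat T]-\rho[\tilde T]\|_1$ is negligible.

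\subsubsection{Covertness}
To pass to relative entropy we use a Schatten-norm triangle inequality, as is done in~\cite{gjl26,wy26}. By Uhlmann's theorem, for each strategy there is a unitary $W$ on $\mathbb E^{\otimes n}$ such that $A=\hat T^{1/2}-W\tilde T^{1/2}$ has negligible $\|A\|_\tau$. Also $\|A\|\le e^{O(n)}$. By \eqref{eq:lines} with constant $F$, $\|A\|_{1/n,\tau}$ is negligible. Since $\|\tilde T^{1/2}\|_{1/n,\tau}\ge1$,
\[
D(\rho^n\|\rho_0^n)\le D_{1/n}(\hat T)\le D_{1/n}(\tilde T)+2n\|A\|_{1/n,\tau}.
\]
By Lemma~\ref{lem:upper} and monotonicity in $\theta$, the right-hand side is at most $\delta(\frac12\eta_\infty(H_Q)+\epsilon)+o(1)$. So \eqref{eq:covert} holds for large $n$.

\subsubsection{Reliability}
For the key $l$, define on $\mathbb E^{\otimes n}$
\[
A_l\triangleq\frac1M\sum_{m=1}^MG_n^\dagger\,U(x^n)^\dagger(I-\hat\Pi_m)U(x^n)\,G_n,
\]
where the $m$th term uses the codeword and the decoder for $(m,l)$. The operators $A_1,\ldots,A_K$ are independent and identically distributed, and $A_l\le\frac1M\sum_mG_n^\dagger G_n$.

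Let $N=\E\,G_n^\dagger G_n+I$. By \eqref{eq:tail}, the norm of $N^{-1/2}A_lN^{-1/2}$ exceeds $b=e^2+n^2C\Lambda/M$ with probability at most $e^{O(n)-n^2}$. With probability tending to one, this happens for no key. Replace these normalized operators by zero when it does happen, and apply \eqref{eq:chernoff} to them. Since $K\kappa^2/(b+1)\ge e^{\epsilon nt/2}/O(n^2)$, with probability tending to one
\begin{equation}\label{eq:keys}
\frac1K\sum_lA_l\le2\,\E A_1+\kappa N.
\end{equation}

For any strategy, $S=G_n+B_n$ shows that the error probability of the code is at most
\[
\frac2K\sum_l\tr[\tau A_l]+2\,\avg\|B_n\|_\tau^2.
\]
In the same way, $\tr[\tau\,\E A_1]\le2\epsilon_n+2\,\E\|B_n\|_\tau^2$ and $\tr[\tau N]=O(1)$. By \eqref{eq:keys}, the error probability tends to zero uniformly over strategies.

The random codebook is therefore both covert and reliable with probability tending to one. Letting $\epsilon\downarrow0$ proves the achievability of \eqref{eq:region}. Formula \eqref{eq:L} follows because $\DY(Q)$ and $\eta_\infty(H_Q)$ are homogeneous in $Q$, of degrees one and two.

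\section{Concluding Remarks}\label{sec:conclusion}

Three strategies determine the region in Theorem~\ref{thm:main}. A repeated single-use state limits what the receiver can decode. Another repeated single-use probe sets the total size of the codebook. A probe entangled over long blocks limits how often the transmitter may leave the off symbol. None of them is adaptive, so under (A1)--(A3) adaptivity does not shrink the region.

We have not treated quantum inputs at the transmitter, or channels that violate (A2) or (A3). Private randomness at the encoder may reduce the key. It cannot increase $L$, since the first two inequalities in \eqref{eq:region} were derived without using the number of keys. It would also be interesting to know whether adaptivity helps the eavesdropper when covertness is measured in trace distance.

\appendix

\subsection{Proof of Lemma~\ref{lem:probe}}

The probe purifies a mixture of nearby product states. The constraint $X\in\K$ then comes from an integration by parts, as in the van Trees inequality~\cite{gl95}.

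Fix a state $\omega>0$ and $\beta\in(0,1)$, and put $\tau=\tau(\omega)$. On the affine space of unit-trace Hermitian operators, choose a probability density $\pi$ that is the square of a smooth function and is supported in $\{\omega'\colon\omega'\ge(1-\beta)\omega\}$. (If $\dim\mathbb A=1$, it is a point mass.) Let the probe purify $\int\pi(\omega')\,\omega'^{\otimes m}\dd\omega'$. Writing $\tau'=\tau(\omega')$, we have
\[
\tau_m=\int\pi(\omega')\,\tau'^{\otimes m}\dd\omega'>0.
\]

Fix $u$. Let $X$ minimize $c_u(\tau_m;X,H^{(m)}-X)$, and call the minimum $q_m(u)$. The minimizer is unique, hence permutation invariant. Since $\tr[\tau'H]=0$, comparison with $uH^{(m)}$ gives $q_m(u)\le m\|H\|^2$. Define
\begin{align*}
\mu(\omega')&\triangleq\tr[\tau'^{\otimes m}X],\\
X'(\omega')&\triangleq\tr_{2,\ldots,m}\bigl[(I\otimes\tau'^{\otimes(m-1)})X\bigr]-\mu(\omega')I.
\end{align*}
Consider the inner products $\tr[\tau'^{\otimes m}A^\dagger B]$ and $\tr[\tau'^{\otimes m}BA^\dagger]$. For both, the identity and the $m$ spaces of centered one-site operators are mutually orthogonal. The components of $X$ in these spaces are $\mu I$ and copies of $X'$. Those of $H^{(m)}-X$ are $-\mu I$ and copies of $H-X'$. Bessel's inequality therefore gives
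\[
q_m(u)\ge\int\pi\,\bigl(|\mu|^2+m\,c_u(\tau';X',H-X')\bigr)\dd\omega'.
\]
Let $\bar X_m=\int\pi X'\dd\omega'$. By $\tau'\ge(1-\beta)\tau$ and convexity,
\begin{equation}\label{eq:qm}
\frac{q_m(u)}m\ge(1-\beta)\,c_u(\tau;\bar X_m,H-\bar X_m).
\end{equation}
In particular $\{\bar X_m\}$ is bounded. We also have $\int\pi|\mu|^2\le m\|H\|^2$.

For a traceless Hermitian $\xi$ on $\mathbb A$, the directional derivative of $\mu$ is $\partial_\xi\mu=m\,\tr[\xi\,\Gamma(X')]$. Integration by parts and the Cauchy--Schwarz inequality give
\[
\bigl|\tr[\xi\,\Gamma(\bar X_m)]\bigr|=\frac1m\Bigl|\int\mu\,\partial_\xi\pi\Bigr|
\le\frac{\|H\|}{\sqrt m}\Bigl(\int\frac{(\partial_\xi\pi)^2}{\pi}\Bigr)^{\frac12}.
\]
The last integral is finite by the choice of $\pi$. Hence every limit point $\bar X$ of $\{\bar X_m\}$ has $\Gamma(\bar X)=\lambda I$, where necessarily $\lambda=\tr[\tau\bar X]$. Then $\bar X-\lambda I\in\K$. Subtracting $\lambda I$ centers both $\bar X$ and $H-\bar X$, so it does not increase $c_u$. By \eqref{eq:qm},
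\[
\liminf_{m\to\infty}\frac{q_m(u)}m\ge(1-\beta)\min_{X\in\K}c_u(\tau;X,H-X).
\]
By \eqref{eq:gamma}, $\gamma_{\tau_m}(H^{(m)})=\int_0^1q_m(u)\dd u$. Fatou's lemma completes the proof, since $\omega$ and $\beta$ are arbitrary.

\subsection{Analytic Functions on the Strip}

Let $\partial_0$ and $\partial_1$ be the lines $\operatorname{Re}z=0$ and $\operatorname{Re}z=1$. Let $\mu_\theta$ be the harmonic measure of the strip at $\theta$. It gives mass $1-\theta$ to $\partial_0$ and mass $\theta$ to $\partial_1$. Every bounded harmonic $h$ that is continuous on the closed strip satisfies $h(\theta)=\int h\dd\mu_\theta$.

An \emph{exponential polynomial} is a finite sum $\sum_je^{\lambda_jz}C_j$ with real $\lambda_j$ and operators $C_j$ on $\mathbb E$. It is bounded on the strip. A \emph{trigonometric polynomial} is a finite sum $\sum_je^{i\lambda_jy}C_j$.

\begin{lemma}\label{lem:balance}
Let Hermitian trigonometric polynomials be prescribed on $\partial_0$ and $\partial_1$. They have a bounded harmonic extension $h$, and there are bounded analytic functions $g_s$ such that
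\[
g_s(z)^\dagger g_s(z)=I+s\,h(z)+O(s^2),\qquad s\downarrow0.
\]
The error is uniform on the strip, and uniform over data with fixed frequencies and bounded coefficients.
\end{lemma}

\begin{IEEEproof}
For $\lambda>0$ and $Y(z)=e^{\lambda z}A+e^{-\lambda z}B^\dagger$, the operator $Y+Y^\dagger$ at $z=x+iy$ is $e^{i\lambda y}(e^{\lambda x}A+e^{-\lambda x}B)$ plus its adjoint. We can choose $A$ and $B$ to match the frequencies $\pm\lambda$ at both $x=0$ and $x=1$. The frequency zero is matched by a function affine in $x$. So $h=Y+Y^\dagger+2C\operatorname{Re}z$, where the exponential polynomial $Y$ and the Hermitian $C$ depend linearly on the data. Take $g_s(z)=e^{szC}(I+sY(z))$.
\end{IEEEproof}

We use Lemma~\ref{lem:balance} to replace the supremum over $y$ in \eqref{eq:lines} by an average, to leading order. The minimax theorem then applies to that average. In both applications below the inner infimum is a nonnegative concave function of $\omega$, so it suffices to bound it for $\omega>0$.

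\subsection{Proof of Lemma~\ref{lem:upper}}

For an exponential polynomial $X$ define
\begin{align*}
\Sigma_\theta(X)&\triangleq\int(X-X(\theta))^\dagger(X-X(\theta))\dd\mu_\theta\\
&=\int X^\dagger X\dd\mu_\theta-X(\theta)^\dagger X(\theta).
\end{align*}
If $X=\sum_je^{\lambda_jz}C_j$, then $\Sigma_\theta(X)=\sum_{j,l}v_\theta(\lambda_j,\lambda_l)C_j^\dagger C_l$. With $d=\lambda'-\lambda$, harmonic extension gives
\[
v_\theta(\lambda,\lambda')=\frac{\sinh(d(1-\theta))+e^{\lambda+\lambda'}\sinh(d\theta)}{\sinh d}-e^{(\lambda+\lambda')\theta},
\]
read as a limit when $d=0$. This is smooth in $\theta$ and vanishes at $\theta=0$. So $\Sigma(X)\triangleq\lim_{\theta\downarrow0}\Sigma_\theta(X)/\theta$ exists. It is positive semidefinite and quadratic in $X$.

Let $\mathcal A$ be the convex set of $\K$-valued exponential polynomials that satisfy $X+X^\dagger=0$ on $\partial_1$ and $X(0)+X(0)^\dagger=H$. We first show that
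\begin{equation}\label{eq:inf}
\inf_{X\in\mathcal A}\|\Gamma(\Sigma(X))\|\le\tfrac12\eta_\infty(H).
\end{equation}
Since $\|\Gamma(\Sigma)\|=\max_\omega\tr[\tau(\omega)\Sigma]$, the minimax theorem lets us fix $\omega>0$. Put $\tau=\tau(\omega)$.

Diagonalize the two inner products $\tr[\tau A^\dagger B]$ and $\tr[\tau BA^\dagger]$ on $\K$ simultaneously. This gives $\K=\bigoplus_\lambda\K_\lambda$, orthogonal for both, where the first is $e^{2\lambda}$ times the second on $\K_\lambda$. Taking adjoints exchanges the two, so $\K_\lambda^\dagger=\K_{-\lambda}$. Write $H=\sum_\lambda H_\lambda$ and $a_\lambda=\tr[\tau H_\lambda^\dagger H_\lambda]$. Then $H_\lambda^\dagger=H_{-\lambda}$ and $a_{-\lambda}=e^{-2\lambda}a_\lambda$. Minimizing in each $\K_\lambda$ separately, the integral in \eqref{eq:eta} equals
\begin{equation}\label{eq:spectral}
\sum_\lambda\int_0^1\frac{a_\lambda\dd u}{u+(1-u)e^{2\lambda}}
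=a_0+\sum_{\lambda\ne0}\frac{2\lambda\,a_\lambda}{e^{2\lambda}-1}.
\end{equation}

For $\lambda\ne0$ let $\phi_\lambda(z)=(1-e^{\lambda(z-1)})/(2\sinh\lambda)$. For $\beta>0$ take
\[
X(z)=\sum_{\lambda\ne0}\phi_\lambda(z)H_\lambda+\frac{\phi_\beta(z)+\phi_{-\beta}(z)}2\,H_0.
\]
The function $\phi_\lambda+\overline{\phi_{-\lambda}}$ equals $1$ at $z=0$ and vanishes on $\partial_1$, so $X\in\mathcal A$. From $v_\theta(\lambda,\lambda)=1-\theta+\theta e^{2\lambda}-e^{2\lambda\theta}$ we get
\[
\Sigma(\phi_\lambda)=\frac{e^{2\lambda}-1-2\lambda}{(e^{2\lambda}-1)^2}.
\]
This tends to $1/2$ as $\lambda\to0$, and satisfies
\[
\Sigma(\phi_\lambda)+e^{-2\lambda}\Sigma(\phi_{-\lambda})=\frac{2\lambda}{e^{2\lambda}-1}.
\]
By orthogonality and convexity,
\[
\tr[\tau\Sigma(X)]\le\sum_{\lambda\ne0}a_\lambda\Sigma(\phi_\lambda)+a_0\frac{\Sigma(\phi_\beta)+\Sigma(\phi_{-\beta})}2.
\]
Pairing $\lambda$ with $-\lambda$ shows that the right-hand side tends to one half of \eqref{eq:spectral} as $\beta\downarrow0$. This proves \eqref{eq:inf}.

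Now choose $X_*\in\mathcal A$ with $\|\Gamma(\Sigma(X_*))\|<\frac12(\eta_\infty(H)+\epsilon)$. Let $H(t)=(T(t)-I)/t$, which lies in $\K$ and tends to $H$. Put
\[
X(z)=X_*(z)+\frac{\sinh(1-z)}{2\sinh(1-\theta)}\bigl(H(t)-X_*(\theta)-X_*(\theta)^\dagger\bigr).
\]
This function is $\K$-valued, is anti-Hermitian on $\partial_1$, and has $X(\theta)+X(\theta)^\dagger=H(t)$. Its frequencies are fixed, and its coefficients tend to those of $X_*$ as $\theta,t\downarrow0$. So we can fix $\theta$ such that, for all small $t$,
\begin{equation}\label{eq:theta}
\|\Gamma(\Sigma_\theta(X))\|\le\tfrac\theta2\,(\eta_\infty(H)+\epsilon).
\end{equation}

Apply Lemma~\ref{lem:balance} with the data
\[
h=-X^\dagger X+\frac{\Sigma_\theta(X)}{1-\theta}\ \text{ on }\partial_0,\qquad h=-X^\dagger X\ \text{ on }\partial_1.
\]
The mean-value property gives $h(\theta)=-X(\theta)^\dagger X(\theta)$. The function $f=g_{t^2}\,(I+tX)$ satisfies
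\[
f^\dagger f=I+t(X+X^\dagger)+t^2(X^\dagger X+h)+O(t^3)
\]
uniformly on the strip. Since $\Gamma(X)=0$, it follows that
\begin{align*}
f(\theta)^\dagger f(\theta)&=T(t)+O(t^3),\\
f^\dagger f&=I+O(t^3)&&\text{on }\partial_1,\\
\Gamma(f^\dagger f)&=I+\tfrac{t^2}{1-\theta}\Gamma(\Sigma_\theta(X))+O(t^3)&&\text{on }\partial_0.
\end{align*}
As $T(t)\to I$, the first line gives $T(t)\le(1+O(t^3))f(\theta)^\dagger f(\theta)$. Apply \eqref{eq:lines} to $F=f^{\otimes n}$, and use \eqref{eq:product} on $\partial_0$. The result is
\[
D_\theta(T(t)^{\otimes n})\le\frac n\theta\Bigl(t^2\|\Gamma(\Sigma_\theta(X))\|+O(t^3)\Bigr),
\]
where the error term depends neither on $n$ nor on the strategy. With \eqref{eq:theta}, this proves the lemma.

\subsection{Proof of Lemma~\ref{lem:split}}

Sums over $x$ exclude $0$ unless stated otherwise. Let $q=\sum_xQ(x)$ and $s=\theta/(1-\theta)$. Let $d_\theta(x,\omega)$ be $D_\theta(T_x)$ computed for one use with $\tau=\tau(\omega)$. The function
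\[
\omega\mapsto\sum_xQ(x)\frac{e^{s\,d_\theta(x,\omega)}-1}s
\]
is continuous on the compact set of states. As $\theta\downarrow0$, it decreases to $\sum_xQ(x)D(\W_x(\varphi)\|\W_0(\varphi))$, where $\varphi$ purifies $\omega$. By compactness its maximum decreases to $\DZ(Q)$. Fix $\theta$ so that this maximum is less than $\DZ(Q)+\epsilon/2$.

Consider the convex set of tuples $(f_x)_{x\ne0}$ of exponential polynomials with $f_x(\theta)=S_x$ and $\|f_x\|\le1$ on $\partial_1$. For such a tuple put
\[
\Phi(z)=\sum_xQ(x)f_x(z)^\dagger f_x(z),\qquad\bar\Phi=\frac1{1-\theta}\int_{\partial_0}\Phi\dd\mu_\theta.
\]
Given $\omega>0$ and $\tau=\tau(\omega)$, take the polar decomposition $S_x\tau^{(1-\theta)/2}=W_xR_x$, and let
\[
f_x(z)=W_xR_x^{(1-z)/(1-\theta)}\tau^{-(1-z)/2},
\]
with powers of $R_x$ taken on its support. This tuple is in the set, and
\[
\tr[\tau f_x(iy)^\dagger f_x(iy)]=\tr\,R_x^{2/(1-\theta)}=e^{s\,d_\theta(x,\omega)}.
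\]
By the minimax theorem, a single tuple therefore satisfies
\begin{equation}\label{eq:Phi}
\Gamma(\bar\Phi)\le\bigl(q+s(\DZ(Q)+\epsilon/2)\bigr)I.
\end{equation}

We now use the off symbol to cancel the dependence on $y$. Apply Lemma~\ref{lem:balance} with $h=\bar\Phi-\Phi$ on $\partial_0$ and $h=0$ on $\partial_1$. Then $h(\theta)=0$, so the singular values of $g_t(\theta)$ are $1+O(t^2)$. The function $f_0(z)=g_t(\theta)^{-1}g_t(z)$ thus satisfies $f_0(\theta)=I=S_0$ and $f_0^\dagger f_0=I+th+O(t^2)$. On $\partial_0$ we obtain
\begin{equation}\label{eq:flat}
\sum_{x\in\mathcal X}P_t(x)f_x^\dagger f_x=I+t(\bar\Phi-qI)+O(t^2).
\end{equation}

Let $F=f_{x_1}\otimes\cdots\otimes f_{x_j}$, and recall that $nt^2=\delta$. On $\partial_1$ we have $\|F\|^2\le(1+O(t^2))^n\le C$. On $\partial_0$, by \eqref{eq:product}, \eqref{eq:Phi}, and \eqref{eq:flat}, every strategy satisfies
\[
\E\|F\|_\tau^2\le Ce^{nts(\DZ(Q)+\epsilon/2)}.
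\]
Define $\ell$ by $e^{2\ell(1-\theta)}=\Lambda$. By the mean-value property,
\[
S(x^j)=F(\theta)=\int e^{\ell(z-\theta)}F(z)\dd\mu_\theta(z).
\]
Let $G(x^j)$ be the integral over $\partial_1$, and $B(x^j)$ the integral over $\partial_0$. Then $\|G(x^j)\|^2\le C\Lambda$. By the Cauchy--Schwarz inequality and $e^{2\ell\theta}=\Lambda^s$,
\[
\E\|B(X^j)\|_\tau^2\le\Lambda^{-s}\,Ce^{nts(\DZ(Q)+\epsilon/2)}=Ce^{-s\epsilon\sqrt{n\delta}/2}.
\]
This proves the lemma.

\end{document}
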